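# The Statistical Price of Risk in Offline Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much harder is it to optimize a risk functional from logged bandit data than to optimize an expectation? For a policy class of finite Natarajan dimension and an unrestricted environment, recent work finds no difference in rate. We answer the question for arbitrary model classes. Suppose that expected utilities can be learned with regret $\eta\ge 1/N$ at effective sample size $N$. Over arbitrary policy classes, learnability carries over to a sup-norm Lipschitz functional if and only if the functional is quasi-convex, and the regret is then $\tilde O(\eta+N^{-1/3})$. For unrestricted policies it carries over to every Lipschitz functional, with regret $\tilde O(\eta+(\eta/N)^{1/4})$. For a smaller class that contains the spectral risk measures with bounded spectrum, the two laws become $\eta+N^{-2/5}$ and $\eta+(\eta/N^2)^{1/6}$. All four laws are sharp up to logarithms, the last two already for Gini welfare. The main tool turns guarantees for one utility at a time into a guarantee for all utilities at once, using polylogarithmically many data batches.

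## 1 Introduction

Treatment rules, credit policies and recommendation policies are often chosen from logged data alone, and the whole distribution of their outcomes matters. Conditional value-at-risk (CVaR), spectral risk measures and Gini welfare are standard ways to rank such distributions. Most statistical theory concerns expected rewards, so one would like to know how much of it survives under a nonlinear criterion.

Wan, Li and Wu (2026) give an encouraging answer. Over a policy class of Natarajan dimension $d$, they optimize any functional that is Lipschitz in the sup norm of the cumulative distribution function (CDF), with regret $\tilde O(\sqrt{d/N})$. Here $N$ is the sample size times a lower bound on the propensity of the optimal policy. This matches the rate for the mean (Jin et al., 2025), and they conclude that risk has no statistical price.

That comparison assumes nothing about the environment, and learning is then as hard as evaluating every policy in the class. Under smoothness, sparsity or a margin condition, learning can be much easier than uniform evaluation. We therefore ask the general question: if expected utilities can be learned with regret $\eta$, for whatever reason, what regret is attainable for a risk functional?

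There are two obstacles. A risk-neutral learner is reliable for each fixed utility, whereas the utility relevant to a nonlinear criterion depends on the unknown optimal distribution. Moreover, knowing a good policy for every utility does not tell us which of these exponentially many policies has the best risk.

The table gives the worst-case regret up to logarithms, for $\eta\ge1/N$.

| Criterion | Arbitrary policy class | Unrestricted policies |
|---|---|---|
| Gini welfare (worst case among bounded spectral measures) | $\eta+N^{-2/5}$ | $\eta+(\eta/N^2)^{1/6}$ |
| Worst quasi-convex Lipschitz functional | $\eta+N^{-1/3}$ | $\eta+(\eta/N)^{1/4}$ |
| Worst Lipschitz functional | not learnable | $\eta+(\eta/N)^{1/4}$ |

Our contributions are as follows. First, we show that quasi-convexity characterizes the Lipschitz criteria that inherit learnability from expected utilities over every policy class. Second, for unrestricted policies we give a black-box reduction that covers every Lipschitz functional and achieves a better rate. Finally, we prove matching lower bounds with two actions and fixed monotone convex criteria. With unrestricted policies, risk is therefore guaranteed to be free exactly when the risk-neutral rate is $N^{-1/3}$ or slower. Even for Gini welfare, a parametric rate can deteriorate to $N^{-5/12}$, and to $N^{-2/5}$ under policy constraints.

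### 1.1 Related Works

**Offline policy learning with distributional criteria.** Chandak et al. (2021) and Huang et al. (2021) evaluate risk functionals through an estimated CDF. Kitagawa and Tetenov (2021) show that rank-dependent welfare has the utilitarian minimax rate over VC classes. Wan et al. (2026) treat all Lipschitz functionals under single-policy overlap. Kock et al. (2023) study distributional targets and observe that quasi-convexity makes mixing treatments unnecessary. These bounds rest on uniform evaluation and do not transfer a rate that comes from a model.

**Reductions for risk-sensitive learning.** Optimized certainty equivalents reduce to a one-parameter family of risk-neutral problems (K. Wang et al., 2025); H. Wang et al. (2026) study them offline. The criteria that are costly here require an infinite-dimensional family. Besbes and Rieger (2026) find that risk aversion can change minimax rates in the newsvendor problem.

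**Borrowed techniques.** Recovering a regression function from cost-sensitive decisions is the probing idea of Langford and Zadrozny (2005). Our model updates resemble multicalibration boosting (Hébert-Johnson et al., 2018). One predictor for many utilities is the goal of omniprediction (Gopalan et al., 2022; Okoroafor et al., 2025), which competes with a given hypothesis class, whereas we have only a learner that may fail on a data-dependent set of utilities. We realize a target distribution by approachability (Blackwell, 1956), as in Agrawal and Devanur (2015) and Miryoosefi et al. (2019). One lower bound uses the margin effect of Audibert and Tsybakov (2007).

## 2 Preliminaries

**Contextual bandit.** An environment $v$ specifies the law of a context $X$ and the conditional law of a reward $Y\in[0,1]$ given $X$ and an action $A\in[K]$. We observe $n$ independent triples $(X,A,Y)$ logged by a known behavior policy $\beta$. Fix $\beta_0\in(0,1/2]$, and assume that $N=n\beta_0\ge1$ and that
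$$\mathcal A(x)=\{a:\beta(x,a)\ge\beta_0\}$$
is nonempty. The *unrestricted class* $\Pi_{\rm all}$ consists of all randomized policies supported on $\mathcal A(x)$. We write $P^\pi$ for the reward law under $\pi$, and $Pu=\int u\,dP$.

A *problem* consists of $\beta$, any set $\mathcal V$ of environments and any class $\Pi\subseteq\Pi_{\rm all}$. Learners may be randomized and must return a member of $\Pi$. If the best policy of a class only uses actions of propensity at least $\beta_0$, intersecting that class with $\Pi_{\rm all}$ leaves the optimum unchanged. Uniform overlap is not assumed.

**Lipschitz risk functionals.** Let $\phi_t(y)=1\{y\le t\}$ for $r=1$, and $\phi_t(y)=\min(y,t)$ for $r=2$. Put
$$d_r(P,Q)=\sup_{t\in[0,1]}|P\phi_t-Q\phi_t|.$$

**Definition 2.1.** $\mathcal L_r$ is the set of functionals $\rho$ of laws on $[0,1]$ that are $1$-Lipschitz in $d_r$. A functional is *quasi-convex* if every set $\{P:\rho(P)\le c\}$ is closed under mixtures.

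Larger values of $\rho$ are preferred. The class $\mathcal L_1$ is that of Wan et al. (2026), and $d_2\le d_1$ gives $\mathcal L_2\subset\mathcal L_1$. Examples are in Appendix A. The minimax regret is
$$R_n(\rho)=\inf_{\hat\pi}\sup_{v\in\mathcal V}\mathbb E\Big[\sup_{\pi\in\Pi}\rho(P^\pi)-\rho(P^{\hat\pi})\Big].$$

**Risk-neutral benchmark.** A *task* is a utility $u:[0,1]\to[-1,1]$ of total variation at most one, together with action costs $c\in[-3,3]^K$. Its objective is the expected reward $J_{u,c}(\pi)=\mathbb E^\pi[u(Y)-c_A]$. For learners that receive the task as an input, define
$$\eta_n=\inf_{\hat\pi}\sup_{v,u,c}\mathbb E\Big[\sup_{\pi\in\Pi}J_{u,c}(\pi)-J_{u,c}(\hat\pi)\Big].$$
The supremum over tasks is outside the expectation. Thus any regret bound for the mean that remains valid for the rescored rewards $u(Y)-c_A$ bounds $\eta_n$.

**Conventions.** Let $n\ge3$ and $\ell=\log n$. Constants $C$ depend only on $K$ and may change between occurrences. We split the data into batches of size $m=\lfloor n/(C\ell^2)\rfloor$, and set
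$$\eta=\eta_m+1/N.$$
The *base learner* is a learner with expected regret at most $\eta$ on every task, given one batch. In proving upper bounds we assume $m\beta_0\ge1$, since the regret bounds are trivial otherwise.

## 3 From Risk-Neutral to Risk-Aware Learning

### 3.1 A Finite Family of Utilities

The first batch defines a grid $S$ of at most $n$ reward values and a nondecreasing rounding map onto $S$. Rounding changes every $P^\pi$ negligibly (Lemma C.1), so we work with rounded rewards and condition on this batch. Let
$$\Phi=\{\pm\phi_t:t\in S\},\qquad \mathcal U=\operatorname{conv}\Phi.$$
Each $u\in\mathcal U$, composed with rounding, is an admissible utility. For laws on $S$ we have $d_r(P,Q)=\max_{u\in\mathcal U}(P-Q)u$.

For an integer $1\le k\le n$, Lemma C.2 supplies $\mathcal U^0\subset\mathcal U$ with $\log|\mathcal U^0|\le Ck\ell$. Every $u\in\mathcal U$ has a nearest element $\bar u\in\mathcal U^0$, and
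$$\|u-\bar u\|_\infty\le\gamma:=2k^{-r}+8/n.$$

For an arbitrary policy class, we run the base learner for every $u\in\mathcal U^0$, with zero costs, on each of $\lceil\log_2n\rceil$ batches. We then select among the outputs by importance sampling.

### 3.2 Learning with Unrestricted Policies

The preceding method pays the approximation error $\gamma$ in full. With unrestricted policies, most of this error can be predicted by a model.

Index $S$ by integers in $[2^{\Lambda-1}]$, with $\Lambda\le C\ell$. Let $\varphi(y)=\Lambda^{-1/2}(1\{y\in I\})_I$, where $I$ ranges over the dyadic intervals, so that $\|\varphi(y)\|=1$. An initial or final segment is a disjoint union of at most $\Lambda$ dyadic intervals, and $\min(y,t)=\int_0^t1\{y>z\}\,dz$. Hence every $u\in\mathcal U$ equals $\langle w_u,\varphi\rangle$ with $\|w_u\|\le\Lambda$. We take the representer of least norm, which is linear in $u$.

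Define vectors with one block per action by
$$Z_a=\frac{1\{A=a\in\mathcal A(X)\}}{\beta(X,A)}\varphi(Y),\qquad q(x)=\mathbb E[Z\mid X=x].$$
They satisfy
$$\|q\|\le\sqrt K,\qquad\|Z\|\le1/\beta_0,\qquad\mathbb E[\langle z,Z\rangle^2\mid X]\le\|z\|^2/\beta_0.\tag{1}$$

A *model* is a function $g$ with values in the same space as $q$. A *contrast* is a triple $j=(u,a,b)$. Define $w_j(x)$ by
$$f_j^g(x)=\langle w_j(x),g(x)\rangle=1\{a,b\in\mathcal A(x)\}\langle w_u,g_a(x)-g_b(x)\rangle.$$
Then $\|w_j\|\le W:=\sqrt2\Lambda$. The true treatment effect is $f_j:=f_j^q\in[-1,1]$.

**Definition 3.1.** A model $g$ is *$(\kappa,s)$-accurate* if for every $u\in\mathcal U$ there is a function $\sigma_u\ge0$ with $\mathbb E\sigma_u(X)\le s$ such that, pointwise and for all $a,b$,
$$|f^g_{u,a,b}-f_{u,a,b}|\le\kappa|f_{u,a,b}|+\sigma_u.$$

Such a model can be poor where the decision is clear, but it must be precise near ties. Let $\pi_u(x)$ maximize $\langle w_u,g_a(x)\rangle$ over $\mathcal A(x)$. Put
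$$h(u)=\max_{\pi\in\Pi_{\rm all}}P^\pi u,\qquad \mu_u^g(x)=\max_a f^g_{u,a,\pi_{\bar u}(x)}(x).$$

**Proposition 1.** *If $g$ is $(\kappa,s)$-accurate with $\kappa\le1/4$, then for all $u\in\mathcal U$,*
$$h(u)-P^{\pi_u}u\le2s,\qquad \big|h(u)-P^{\pi_{\bar u}}u-\mathbb E\mu_u^g(X)\big|\le2s+2\kappa\gamma.$$

*Proof.* The contrast between the best action and $\pi_u(x)$ has $f\ge0\ge f^g$. Thus $f\le\kappa f+\sigma_u$, so $f\le2\sigma_u$. This proves the first claim.

Let $\mu_u=\max_af_{u,a,\pi_{\bar u}}\ge0$. Then $h(u)=P^{\pi_{\bar u}}u+\mathbb E\mu_u$, and the first claim for $\bar u$ gives $\mathbb E\mu_u\le2s+2\gamma$. Accuracy implies $(1-\kappa)\mu_u-\sigma_u\le\mu_u^g\le(1+\kappa)\mu_u+\sigma_u$. Take expectations. ∎

The approximation error has dropped from $\gamma$ to $\kappa\gamma$, while only the policies $\pi_{\bar u}$ need to be evaluated. Given a model, the algorithm takes three steps.

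1. On a fresh batch, let $\hat h(u)$ be the average of $\langle w_u,Z_{\pi_{\bar u}(X)}\rangle+\mu_u^g(X)$.
2. Maximize $\rho$ over the laws $P$ on $S$ that satisfy $Pu\le\hat h(u)+\epsilon$ for all $u\in\mathcal U$, where $\epsilon$ bounds the estimation error. Call the maximizer $\hat P$.
3. On another batch, use exponential weights over $\Phi$ to find a mixture of the policies $\pi_u$ whose reward law is close to $\hat P$.

The main difficulty is to construct an accurate model.

## 4 Theoretical Results

### 4.1 Arbitrary Policy Classes

**Theorem 1.** *Let $\rho\in\mathcal L_r$, with $r\in\{1,2\}$.*

*(a) If $\rho$ is quasi-convex, every problem satisfies*
$$R_n(\rho)\le C\big(\eta+\ell^2N^{-r/(2r+1)}\big).$$

*(b) If $\rho$ is not quasi-convex, there is a problem with four actions, uniform logging and deterministic policies such that $\eta_n=0$ for all $n$ and $\inf_nR_n(\rho)>0$.*

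See Appendix B.1 for the proof.

**Remark 4.1.** Lower-tail CVaR and risk-averse mean–variance have the form $\max_tPu_t$ for a Lipschitz one-parameter family $u_t$. Replacing $\mathcal U^0$ by $n$ grid values of $t$ gives regret $\tilde O(\eta+N^{-1/2})$, with a constant depending on the criterion. These two familiar criteria therefore do not reveal the general price.

### 4.2 Unrestricted Policies

A union bound would make the base learner succeed on all of $\mathcal U^0$ after about $k\ell$ independent repetitions. That would cost a polynomial factor in sample size. The next theorem needs only $O(\ell^2)$ batches, whatever $k$ is.

**Theorem 2.** *Let $\Pi=\Pi_{\rm all}$, $1\le k\le n$ and $\kappa\in(0,1/4]$. From $C\ell^2$ batches one can compute a list of at most $e^{C\ell^2}$ models, each with $\sup_x\|g(x)\|\le C\ell$. With probability at least $1-C/n$, one of them is $(\kappa,s)$-accurate for*
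$$s=C\ell^6\Big(\frac\eta\kappa+\kappa k^{-r}+\sqrt{\frac kN}\Big).$$

Balancing the three terms gives our main upper bound.

**Theorem 3.** *For every problem with $\Pi=\Pi_{\rm all}$ and every $\rho\in\mathcal L_r$,*
$$R_n(\rho)\le C\ell^6\Big[\eta+\Big(\frac{\eta}{N^r}\Big)^{1/(2r+2)}\Big].$$

The proofs are in Appendices B.2 and B.3. Neither convexity nor monotonicity is required, and $\mathcal V$ is used only through the base learner. The output is a mixture of deterministic policies. If $\rho$ is convex, drawing one component at random does not increase the expected regret.

### 4.3 Minimax Optimality

For a law $P$ with CDF $F$, define
$$\rho_1(P)=\frac12\int_0^1(1-F)\,dt+\frac1{32}\int_0^1|F(t)-t|\,dt,\qquad \rho_2(P)=\frac12\int_0^1(1-F)^2\,dt.$$
Both are monotone and convex, and $\rho_r\in\mathcal L_r$. The functional $2\rho_2$ is Gini welfare.

**Theorem 4.** *Fix $r\in\{1,2\}$ and $\beta_0\in(0,1/2]$.*

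*(a) There is a two-action problem with deterministic policies such that, for all $n\ge1/\beta_0$,*
$$\eta_n\le CN^{-1/2},\qquad R_n(\rho_r)\ge N^{-r/(2r+1)}/C.$$
*For any one value of $n$, the same lower bound holds for a problem with $\eta_n\le C\exp(-N^{1/(2r+1)}/C)$.*

*(b) For every $\alpha\in(0,1]$ there is a two-action problem with $\Pi=\Pi_{\rm all}$ such that, for all $n\ge1/\beta_0$,*
$$\eta_n\le CN^{-\alpha},\qquad R_n(\rho_r)\ge\big(N^{-\alpha}+N^{-(\alpha+r)/(2r+2)}\big)/C.$$

The proof is in Appendix B.4. Part (b) matches Theorem 3 for every $\alpha$. The two parts together show that both terms in Theorem 1(a) are necessary.

In part (b), the population consists of groups within which the treatment effect varies. An expected-utility maximizer uses a cutoff in each group, and a small error in that cutoff has only a second-order cost. The curvature of the risk functional makes it best to treat all of a group or none of it. Choosing wrongly between these two options has a first-order cost.

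## 5 Conclusion

Equal rates for risk-aware and risk-neutral learning are not a general feature of offline policy learning. Over arbitrary model classes, the price of risk follows four sharp laws. Under policy constraints, learnability transfers only to quasi-convex criteria.

Our reductions are statistical and may take exponential time. We treat $K$ as fixed, assume known propensities and do not optimize logarithms. For constrained classes, we do not know whether a risk-neutral rate faster than $N^{-1/2}$ at every sample size permits a better law.

## Appendix A. Risk Functionals and Their Lipschitz Continuity

Here $\phi_t(y)=\min(y,t)$.

**CVaR and spectral measures.** The lower-tail CVaR at level $\alpha$ is $\max_t\{t+(P\phi_t-t)/\alpha\}$. It is convex and $1/\alpha$-Lipschitz in $d_2$. A spectral measure $\int\mathrm{CVaR}_\alpha\,d\nu(\alpha)$ is therefore convex, with Lipschitz constant $\int\alpha^{-1}d\nu$, the supremum of its spectrum.

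**Gini welfare.** For independent $Y,Y'\sim P$ we have $2\rho_2(P)=\mathbb E\min(Y,Y')$. Hence
$$\rho_2(P)-\rho_2(Q)=\tfrac12\int(P-Q)\phi_t\,d(P+Q)(t),$$
and $\rho_2\in\mathcal L_2$.

**A functional that is not quasi-convex.** The mean of the upper half of a distribution is $2$-Lipschitz in $d_1$. It equals $1/2$ at $\delta_{1/2}$ and at $\frac34\delta_0+\frac14\delta_1$, but $5/8$ at their equal mixture.

## Appendix B. Proofs for Section 4

Regret is at most one, so events of probability $C/n$ can be ignored in the upper bounds.

### B.1 Proof of Theorem 1

**(a)** Fix a comparator in $\Pi$ with rounded reward law $P^*$, and let $\epsilon=2\eta+3\gamma$. The set
$$\mathcal Q=\{Q\text{ on }S:\rho(Q)\le\rho(P^*)-\epsilon\}$$
is compact and convex. If it is empty, every output is within $\epsilon$ of the comparator.

Otherwise $d_r(P^*,Q)\ge\epsilon$ on $\mathcal Q$. The minimax theorem gives one $u\in\mathcal U$ with $(P^*-Q)u\ge\epsilon$ for all $Q\in\mathcal Q$. Consequently $(P^*-Q)\bar u>2\eta$ on $\mathcal Q$.

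By Markov's inequality, each run for $\bar u$ returns a law outside $\mathcal Q$ with probability at least $1/2$. Some run does so with probability at least $1-1/n$. Lemmas C.1 and C.3 now bound the regret by $\epsilon+C\ell^2\sqrt{k/N}$. Take $k=\lceil N^{1/(2r+1)}\rceil$.

**(b)** There is a segment $P_\lambda=(1-\lambda)P_0+\lambda P_1$ on which the maximum of $\rho$ exceeds both endpoint values. Let $\lambda^*$ be the smallest maximizer.

The context contains independent uniform signs $(\zeta_j)_{j\ge1}$ and an independent uniform assignment of the labels $+1,-1,\mathsf L,\mathsf R$ to the four actions. In environment $j^*$, the labels $\mathsf L$ and $-\zeta_{j^*}$ yield rewards with law $P_0$. Label $\mathsf R$ yields $P_1$, and label $\zeta_{j^*}$ yields $P_{\lambda^*}$. The class $\Pi$ contains the policies that always play $\mathsf L$ or always play $\mathsf R$, and the policies $\pi_j$ that play $\zeta_j$.

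Every policy uses each action with probability $1/4$, so costs are irrelevant. Every policy also has its reward law on the segment. For each task, a known one of the first two policies is therefore optimal, and $\eta_n=0$.

Policy $\pi_{j^*}$ has law $P_{\lambda^*}$. All other policies have law $P_0$, $P_1$ or $P_{\lambda^*/2}$, and lose at least a fixed positive amount. Let $j^*$ be uniform on $[M]$. Given the contexts and actions, the rewards depend on $j^*$ only through $n$ signs, so the mutual information is at most $n\log2$. Apply Fano's inequality and let $M\to\infty$. ∎

### B.2 Proof of Theorem 2

Let $\mathcal J$ be the set of contrasts with $u\in\mathcal U^0$ and $a\ne b$. We first estimate one contrast at a time.

**Lemma B.1.** *Let $\kappa_1\in(0,1)$. From one batch we can compute functions $\hat f_j$ with values in $[-1,1]$ such that, for each $j\in\mathcal J$,*
$$\mathbb E\big(|\hat f_j(X)-f_j(X)|-\kappa_1|f_j(X)|\big)_+\le\varepsilon_1:=C\ell\eta/\kappa_1.$$
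*The expectation includes the batch and the learner's randomness.*

*Proof.* Let $\Gamma$ consist of $0$ and the points $\pm(1+\kappa_1)^{-i}$, for $i\ge0$ up to the first index at which their magnitude is at most $1/n$. Then $|\Gamma|\le C\ell/\kappa_1$. Every $z\in(-1,1]$ has a point of $\Gamma$ in $[z-\kappa_1|z|-1/n,\,z)$.

Fix $j=(u,a,b)$. For each $\theta\in\Gamma$, run the base learner with utility $u$, costs $c_a=\theta$ and $c_b=0$, and cost $3$ on all other actions. Make its output deterministic by sampling with one uniform variable shared across contexts. This preserves expected regret.

Where $a$ or $b$ lies outside $\mathcal A(x)$, set $\hat f_j=0$. Elsewhere, let $\hat f_j(x)$ be the largest $\theta$ whose policy chooses $a$, or $-1$ if there is none.

Let $e(x)$ be the sum of the pointwise regrets of these policies. Each is nonnegative because $\Pi=\Pi_{\rm all}$, and $\mathbb Ee\le|\Gamma|\eta$. After costs, every other action is worse than $b$. Choosing $a$ therefore implies $\theta\le f_j+e$, and not choosing $a$ implies $\theta\ge f_j-e$. Applying the grid property to $z=f_j-e$ gives
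$$f_j-\kappa_1|f_j|-2e-1/n\le\hat f_j\le f_j+e,$$
where the lower bound is trivial if $z\le-1$. Take expectations. ∎

The next lemma makes such guarantees simultaneous. It uses *advice bits*, which the analysis may choose from the environment and the data seen so far. The algorithm tries all bit strings on the same batches, which produces the list in Theorem 2. Set
$$R=\lceil16\log(Kn^4)\rceil,\qquad T=5R+1,\qquad B=(2R+1)\sqrt K,$$
$$\varepsilon_0=CWTB\sqrt{\frac{\log(n|\mathcal J|)}{m\beta_0}}.$$

**Lemma B.2.** *Let $t_j\ge0$ be known bounded functions, and let $\varepsilon\ge\varepsilon_0$. Suppose that one batch yields bounded estimates satisfying*
$$\mathbb E\big(|\hat f_j-f_j|-t_j\big)_+\le\varepsilon/2\quad\text{for each }j\in\mathcal J.$$
*Then $2R$ batches and $R$ advice bits yield a model with $\|g\|\le B$ such that, with probability at least $1-C\ell n^{-3}$,*
$$\max_{j\in\mathcal J}\mathbb E_X\big(|f_j^g-f_j|-Tt_j\big)_+\le T\varepsilon.$$

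*Proof.* **Step I: A potential.** Let $\lambda=\varepsilon/W^2$. An *edit* $\xi$ is a list $j_1,\dots,j_M\in\mathcal J$ together with measurable functions $\psi_i$ with values in $[-\lambda,\lambda]$. Put
$$\Delta_\xi=\sum_i\psi_iw_{j_i},\qquad p_\xi=\sum_it_{j_i}|\psi_i|,\qquad |\xi|=M\lambda\varepsilon+\mathbb E_Xp_\xi.$$
Its gain at level $\tau\ge0$ is
$$\begin{aligned}G_\tau(g,\xi)&=\tfrac12\mathbb E_X\|q-g\|^2-\tfrac12\mathbb E_X\|q-g-\Delta_\xi\|^2-\tau|\xi|\\&=\mathbb E_X\Big[\sum_i\psi_i(f_{j_i}-f^g_{j_i})-\tfrac12\|\Delta_\xi\|^2\Big]-\tau|\xi|.\end{aligned}$$
Let $\Psi_\tau(g)=\sup_\xi G_\tau(g,\xi)$. This potential is nonnegative and nonincreasing in $\tau$, and $\Psi_0(0)\le K/2$. Concatenating edits shows that
$$\Psi_\tau(g+\Delta_\xi)\le\Psi_\tau(g)-G_\tau(g,\xi).\tag{2}$$
The one-term edit $\psi=\lambda\operatorname{sign}(f_j-f^g_j)1\{|f_j-f_j^g|>\tau t_j\}$ shows that
$$\mathbb E_X\big(|f_j^g-f_j|-\tau t_j\big)_+\le\Psi_\tau(g)/\lambda+(\tau+\tfrac12)\varepsilon.\tag{3}$$
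It suffices to reach $\Psi_{5R}(g)\le\lambda\varepsilon/2$. Steps II–IV describe one update, at a level $\tau\le5R-5$ and a model with $\|g\|\le2(R-1)\sqrt K$.

**Step II: Candidate edits.** Compute the estimates $\hat f_j$ on a fresh batch. For every list of length $M\le B^2/(\lambda\varepsilon)$, define a candidate by choosing, at each $x$, the least-norm maximizer over $\psi\in[-\lambda,\lambda]^M$ of
$$\sum_i\psi_i(\hat f_{j_i}-f^g_{j_i})-\tfrac12\|\Delta\|^2-(\tau+3)p,\tag{4}$$
subject to
$$\|g+\Delta\|\le\|g\|+2\sqrt K,\qquad p\le B^2.\tag{5}$$
The feasible set is compact and convex and contains zero. Shrinking the maximizer toward zero cannot increase (4). Differentiating along this ray shows that the maximum of (4) is at least $\frac12\|\Delta\|^2$.

**Step III: Pessimistic selection.** Let $\vartheta=1/(8T)$. On a second fresh batch, score each candidate by the average of
$$V_\xi=\langle\Delta_\xi,Z-g\rangle-(\tfrac12+\vartheta)\|\Delta_\xi\|^2-(\tau+1)p_\xi,$$
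minus $(\tau+1)M\lambda\varepsilon$. The mean score is $G_{\tau+1}(g,\xi)-\vartheta\mathbb E_X\|\Delta_\xi\|^2$.

Write $y_\xi=\vartheta\mathbb E_X\|\Delta_\xi\|^2+\mathbb E_Xp_\xi$ and $L=CT^2B^2/\beta_0$. By (1) and (5), we have $\|\Delta_\xi\|\le2B$, $|V_\xi|\le L$ and $\mathbb EV_\xi^2\le Ly_\xi$. Apply Bernstein's inequality with $z=M\log(n^3|\mathcal J|)$. With probability at least $1-2e^{-z}$, the score deviates from its mean by at most
$$\sqrt{2Ly_\xi z/m}+CLz/m\le y_\xi+M\lambda\varepsilon,$$
where we used $\varepsilon\ge\varepsilon_0$. There are at most $|\mathcal J|^M$ lists of length $M$. Hence, with probability at least $1-4n^{-3}$, all candidates satisfy
$$G_{\tau+2}(g,\xi)-2\vartheta\mathbb E_X\|\Delta_\xi\|^2\le\operatorname{score}(\xi)\le G_\tau(g,\xi).\tag{6}$$
Select the candidate with the highest score. The empty edit has score zero, so under (6) the selected edit has nonnegative gain.

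**Step IV: A good candidate exists with probability one half.** Suppose $\Psi_{\tau+5}(g)>0$. Before the two batches are drawn, fix an edit $\xi^*$ with $G_{\tau+5}(g,\xi^*)\ge\Psi_{\tau+5}(g)/2$. Since $\|q-g\|\le B$, its length $M$ is at most $B^2/(\lambda\varepsilon)$.

Set its coefficients to zero wherever
$$\langle\Delta,q-g\rangle-\tfrac12\|\Delta\|^2-(\tau+5)p<0.$$
This can only increase its gain. Now $\|q-g-\Delta\|\le\|q-g\|$ and $p\le B^2$ pointwise, so $\xi^*$ satisfies (5).

The list of $\xi^*$ is independent of the new estimates. By Markov's inequality, with probability at least $1/2$,
$$\sum_{i=1}^M\mathbb E_X\big(|\hat f_{j_i}-f_{j_i}|-t_{j_i}\big)_+\le M\varepsilon.\tag{7}$$
Let $\hat G$ denote $G_{\tau+3}(g,\cdot)$ with $\hat f$ in place of $f$. Under (7), this replacement changes the gain of any edit on this list by at most $|\xi|$. Thus $G_{\tau+4}\le\hat G\le G_{\tau+2}$ on these edits.

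Let $\hat\xi$ be the candidate with this list, and let $H=\hat G(\hat\xi)$. Pointwise optimality gives
$$H\ge\hat G(\xi^*)\ge G_{\tau+4}(g,\xi^*)\ge\tfrac12\Psi_{\tau+5}(g)+M\lambda\varepsilon.$$
By Step II,
$$\mathbb E_X\|\Delta_{\hat\xi}\|^2\le2H+2(\tau+3)M\lambda\varepsilon\le2TH.$$
Under (6), the score of $\hat\xi$ is therefore at least $H-4\vartheta TH=H/2$. So under (6) and (7), the selected edit satisfies
$$G_\tau(g,\xi)\ge\tfrac14\Psi_{\tau+5}(g).\tag{8}$$

**Step V: Iteration.** Start from $g=0$ and $\tau=0$. In each of $R$ rounds, an advice bit says whether $\Psi_{\tau+5}(g)\le\Psi_\tau(g)/2$. If so, leave $g$ unchanged. Otherwise add the selected edit. In both cases increase $\tau$ by five. Constraint (5) maintains the required bound on $\|g\|$.

In the first case the current potential halves. In the second case, under (6), it does not increase by (2). If (7) also holds, it shrinks by a factor of at most $7/8$, by (2) and (8). The expected final potential, restricted to the event that (6) always holds, is thus at most $(15/16)^RK/2$. Since $\lambda\varepsilon\ge1/n$, Markov's inequality and (3) finish the proof. ∎

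*Proof of Theorem 2.* The tolerance in Lemma B.1 involves the unknown $f_j$, so we learn it by iteration. Let $\kappa_1=\kappa/(3T)$. Suppose that the current model satisfies
$$\max_{j\in\mathcal J}\mathbb E_X\sigma_j\le s_0,\qquad \sigma_j=\big(|f_j^g-f_j|-\kappa|f_j|\big)_+.$$
This holds initially with $g=0$ and $s_0=1$. The known functions $t_j=2\kappa_1|f_j^g|$ satisfy
$$\kappa_1|f_j|-2\kappa_1\sigma_j\le t_j\le3\kappa_1|f_j|+2\kappa_1\sigma_j.$$
By the left inequality and Lemma B.1, Lemma B.2 applies with $\varepsilon=2\varepsilon_1+4\kappa_1s_0+\varepsilon_0$. By the right inequality, its output satisfies the same condition with $s_0$ replaced by
$$T\varepsilon+2T\kappa_1s_0\le s_0/2+T(2\varepsilon_1+\varepsilon_0).$$
After $\lceil\log_2n\rceil$ repetitions on fresh batches, $s_0\le C\ell^6(\eta/\kappa+\sqrt{k/N})$. We have used $O(\ell^2)$ batches and advice bits.

Finally, let $u\in\mathcal U$. Lemma C.2 gives $u=\mathbb E\tilde u+(8/n)u'$, where $\tilde u\in\mathcal U^0$, $\|\tilde u-u\|_\infty\le\gamma$ and $u'\in\mathcal U$. Both $f$ and $f^g$ are linear in the utility, so
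$$|f^g_{u,a,b}-f_{u,a,b}|\le\kappa|f_{u,a,b}|+2\kappa\gamma+\mathbb E_{\tilde u}\sigma_{\tilde u,a,b}+CWB/n.$$
Take $\sigma_u$ to be the sum of the last three terms over $a\ne b$. ∎

### B.3 Proof of Theorem 3

We may assume $s\le1$. Run the three steps of Section 3.2 for every model in the list, returning an arbitrary policy if Step 2 is infeasible. We analyze the first accurate model.

**Estimating $h$.** Apply Bernstein's inequality to every pair $(\bar u,\phi)\in\mathcal U^0\times\Phi$. By linearity, the first term of $\hat h(u)$ estimates $P^{\pi_{\bar u}}u$ uniformly to within $C\sqrt{k\ell/(m\beta_0)}$.

For fixed $\bar u$, the function $\mu_u^g(x)$ is a maximum of $K$ linear forms in $w_u$, with coefficient vectors of norm at most $2B$. The Rademacher complexity of such maxima is at most the sum of the $K$ individual complexities (Mohri et al., 2018, Lemma 9.1), hence at most $2KB\Lambda/\sqrt m$. The bounded-differences inequality and a union bound over $\bar u$ give uniform error $CB\Lambda\sqrt{k\ell/m}$.

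Together with Proposition 1, this shows that for $\epsilon=Cs$, with probability at least $1-C/n$,
$$|\hat h(u)-h(u)|\le\epsilon,\qquad h(u)-P^{\pi_u}u\le\epsilon\qquad\text{for all }u\in\mathcal U.$$
Every achievable law is then feasible in Step 2. Therefore
$$\rho(\hat P)\ge\sup_\pi\rho(P^\pi),\qquad \hat Pu\le P^{\pi_u}u+3\epsilon\quad\text{for all }u\in\mathcal U.\tag{9}$$

**Realizing $\hat P$.** Process a fresh batch sequentially, with $\lambda=\frac12\sqrt{\beta_0/m}$. Let $u_i$ be the average of the $\phi\in\Phi$ with weights proportional to $\exp(\lambda\sum_{l<i}L_l(\phi))$, where
$$L_i(\phi)=\hat P\phi-\frac{1\{A_i=\pi_{u_i}(X_i)\}}{\beta(X_i,A_i)}\phi(Y_i).$$
Return the uniform mixture $\hat\pi$ of $\pi_{u_1},\dots,\pi_{u_m}$.

The conditional mean of $L_i(\phi)$ is $\bar L_i(\phi)=(\hat P-P^{\pi_{u_i}})\phi$. By (9), its weighted average over $\phi$ is at most $3\epsilon$. Both $L_i$ and $\bar L_i-L_i$ are bounded in magnitude by $2/\beta_0$ and have conditional second moments at most $4/\beta_0$. Since $e^z\le1+z+z^2$ for $|z|\le1$, induction gives
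$$\mathbb E\sum_\phi e^{\lambda\sum_iL_i(\phi)}\le|\Phi|e^{m(3\lambda\epsilon+4\lambda^2/\beta_0)},\qquad \mathbb E\sum_\phi e^{\lambda\sum_i(\bar L_i-L_i)(\phi)}\le|\Phi|e^{4m\lambda^2/\beta_0}.$$
By Jensen's inequality,
$$\mathbb E\,d_r(\hat P,P^{\hat\pi})=\mathbb E\max_\phi\frac1m\sum_i\bar L_i(\phi)\le3\epsilon+\frac{C\ell}{\sqrt{m\beta_0}}.$$
Thus this policy has expected regret at most $Cs$. Selecting among all outputs by Lemma C.3, and undoing the rounding, adds at most $Cs$.

**Choosing the parameters.** If $\eta\le N^{-r/(2r+1)}$, take
$$k=\big\lceil(\eta N)^{1/(r+1)}\big\rceil,\qquad \kappa=\tfrac14\sqrt{\eta(\eta N)^{r/(r+1)}}\le\tfrac14.$$
All three terms in $s$ are then of order $(\eta/N^r)^{1/(2r+2)}$. Otherwise take $\kappa=1/4$ and $k=\lceil N^{1/(2r+1)}\rceil$, which makes all three terms $O(\eta)$. ∎

### B.4 Proof of Theorem 4

The actions are $\pm1$, and $\beta(x,+1)=\beta_0$. A bar denotes an average over $i\in[D]$.

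**A family of reward laws.** Let $\chi$ be the Legendre polynomial of degree four, shifted to $[0,1]$ and extended by zero. Then $|\chi|\le1$, and $\chi$ is orthogonal to cubics. Hence $\omega(t)=\int_t^\infty\chi$ is supported on $[0,1]$ and is orthogonal to quadratics.

Let $p_{i,a}$ be the density $D[1+a\chi(Dy-i+1)]$ on $[(i-1)/D,i/D]$. Let $e_b$ be the density $1+b(2y-1)$ on $[0,1]$. In both constructions, each policy has a reward law $P_{z,b}$, with $z\in[-1,1]^D$ and $|b|\le1/2$, whose survival function is
$$1-t+\frac1{2D}\sum_iz_i\,\omega(Dt-i+1)+\frac b2t(1-t).$$
Orthogonality gives
$$\rho_2(P_{z,b})=\frac16+\frac{\|\omega\|_2^2}{8D^2}\overline{z^2}+\frac b{24}+\frac{b^2}{240}.$$
Similarly, the mean is $1/2+b/12$, and $\int|F(t)-t|\,dt$ is within $|b|/12$ of $\|\omega\|_1\overline{|z|}/(2D)$. Set $s=c_rD^{-r}$, where $c_1=\|\omega\|_1/64$ and $c_2=\|\omega\|_2^2/8$. Then $s\le1/8$, and with $a_1=1/4$ and $a_2=1/6$,
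$$\Big|\rho_r(P_{z,b})-a_r-s\,\overline{|z|^r}-\frac b{24}\Big|\le\frac1{16}\cdot\frac{|b|}{24}.\tag{10}$$

**(a)** Fix $n$. Let $D=\lceil32N^{1/(2r+1)}\rceil$ and $\delta=s$. By the Varshamov–Gilbert lemma, there are $M\ge e^{D/8}$ vectors $z^j\in\{\pm1\}^D$ at pairwise Hamming distance at least $D/4$.

The context contains independent uniform signs $\zeta_0,\dots,\zeta_M$ and an independent index $I$. This index is zero with probability $1/2$ and otherwise uniform on $[D]$. In environment $j^*\in[M]$, the reward density is $p_{I,a}$ if $I\ne0$. If $I=0$, it is $e_b$ with $b=1\{a=1\}\delta(\zeta_0+\zeta_{j^*})$.

The class $\Pi$ has two kinds of policies.

- Policy $\pi_j$ plays $z^j_I$ if $I\ne0$, and $\zeta_j$ if $I=0$. It has $z=z^j$ and $b=(\delta/2)1\{j=j^*\}$.
- For each pair $j\ne l$ there are two *decoys*. If $I\ne0$, they play $z^j_I$ when $z^j_I=z^l_I$, and $\zeta_0$ otherwise. If $I=0$, one plays $\zeta_0$ and the other plays $-\zeta_0$. They have $z=(z^j+z^l)/2$ and $b=\pm\delta/2$.

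*Risk-aware regret.* Decoys have $\overline{|z|^r}\le3/4$. By (10), every policy other than $\pi_{j^*}$ has regret at least $\delta/60$. Bounding KL divergence by $\chi^2$ divergence shows that any two data laws have KL divergence at most $N\delta^2\le D/32$. By Fano's inequality, every learner misses $j^*$ with probability at least $1/2$ under the uniform prior. Thus $R_n(\rho_r)\ge\delta/120$.

*Risk-neutral regret.* The value of a task is $L(z)+\lambda b$, for a known affine function $L$ and a known $|\lambda|\le1$. Let $l$ maximize $L(z^l)$. For every $j\ne l$, one of the two decoys for $(j,l)$ is at least as good as $\pi_j$. The values of all decoys are known, so the learner only needs to test whether $l=j^*$.

The variable $1\{I=0,A=1\}\zeta_l(2Y-1)$ has mean $(\beta_0\delta/6)1\{l=j^*\}$ and variance at most $\beta_0$. A wrong test result costs at most $\delta$. Bernstein's inequality gives, for every sample size $n'$,
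$$\eta_{n'}\le C\delta\exp(-n'\beta_0\delta^2/C)\le C(n'\beta_0)^{-1/2}.$$
Taking $n'=n$ proves the claim for one sample size.

To obtain one problem for all sample sizes, take the union of these model classes and record the index of the component in the context. Let policies act on each component as a member of its class. The last bound is uniform over components, and each component supplies the lower bound at its own $n$.

**(b)** Fix $n$, and set
$$\delta=\tfrac14\max\big\{N^{-\alpha},N^{-(\alpha+r)/(2r+2)}\big\},\qquad D=\lceil16N\delta^2\rceil.$$
Since $16N\delta^2\ge1$, we have $N\delta^2/D\in[1/32,1/16]$.

The context is $(I,U)$, uniform on $[D]\times[-1,1]$. For $\theta\in\{\pm1\}^D$, the reward density is
$$\tfrac12p_{I,a}+\tfrac12e_{b'},\qquad b'=1\{a=1\}(sU+\delta\theta_I).$$
This density is at least $1/4$.

*Risk-aware regret.* For any policy, put $z_i=\mathbb E[A\mid I=i]$ and $\nu_i=\mathbb E[U1\{A=1\}\mid I=i]$. Its reward law is $P_{z,b}$ with
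$$b=s\bar\nu+\tfrac\delta2\overline{\theta(1+z)}.$$
For given $z_i$, treating the largest or smallest values of $U$ is extremal. Therefore $|\nu_i|\le(1-z_i^2)/4\le(1-|z_i|^r)/2$.

Compare with the policy that plays $\theta_I$, for which $z=\theta$ and $0\le b\le\delta$. By (10), the regret is at least
$$s\,\overline{(1-|z|^r)}+\frac1{24}\Big[\frac\delta2\overline{(1-\theta z)}-\frac{17}{16}s\overline{|\nu|}-\frac\delta8\Big]\ge\frac\delta{48}\Big(\frac34-\overline{\theta z}\Big).$$
Flipping one $\theta_i$ changes the data law by KL divergence at most $4N\delta^2/(3D)$, hence by total variation at most $1/2$. Under the uniform prior on $\theta$, every learner therefore has $\mathbb E\theta_iz_i\le1/2$. It follows that $R_n(\rho_r)\ge\delta/192$.

*Risk-neutral regret.* For any task, the net treatment effect is $L_I+\lambda(sU+\delta\theta_I)$, with known $L_I$ and known $|\lambda|\le1$. Estimate $\theta_i$ and treat when the estimated effect is positive. A wrong estimate loses at most $2\delta$, on a set of values of $U$ of probability at most $\min(1,\delta/s)$.

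The variable $1\{I=i,A=1\}(2Y-1)$ has variance at most $\beta_0/D$. Its mean is a known constant plus $\beta_0\delta\theta_i/(6D)$. Bernstein's inequality gives
$$\eta_{n'}\le C\delta\min(1,\delta/s)\,e^{-n'/(Cn)}.$$
If $4\delta=N^{-\alpha}$, the prefactor is at most $CN^{-\alpha}$. Otherwise $D\le2N^{(1-\alpha)/(r+1)}$, and again $\delta^2/s\le CN^{-\alpha}$. Since $x^\alpha e^{-x/C}$ is bounded for $x>0$,
$$\eta_{n'}\le CN^{-\alpha}e^{-n'/(Cn)}\le C(n'\beta_0)^{-\alpha}$$
for all $n'$, uniformly in $n$. Take the labeled union as in part (a). ∎

## Appendix C. Auxiliary Lemmas

We use the following standard facts (see, e.g., Massart, 2007).

- *Bernstein.* If $|V|\le L$ and $\mathbb EV^2\le\sigma^2$, the average of $m$ independent copies is within $\sqrt{2\sigma^2z/m}+Lz/m$ of its mean with probability at least $1-2e^{-z}$.
- *Fano.* A uniform index in $[M]$ is misidentified with probability at least $1-(\mathcal I+\log2)/\log M$. The mutual information $\mathcal I$ is at most the largest pairwise KL divergence.
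- *Pinsker.* Total variation is at most $\sqrt{\mathrm{KL}/2}$.

**Lemma C.1.** *One batch defines a nondecreasing map onto a set $S\supset\{0,1\}$ of at most $2m+3$ points. With probability at least $1-1/n$, this map moves every $P^\pi$, $\pi\in\Pi_{\rm all}$, by at most $C\ell/(m\beta_0)$ in $d_1$.*

*Proof.* The observed rewards, together with $0$ and $1$, split $[0,1]$ into points and open gaps. Fix the points and map each gap to its midpoint. By the quantile transformation, the mass of each gap under the logged reward law $P^\beta$ is at most the largest spacing of $m$ uniform variables. That spacing is at most $C\ell/m$ with probability at least $1-1/n$. Finally, $P^\pi\le P^\beta/\beta_0$, and rounding changes a CDF by at most the largest mass of a gap. ∎

**Lemma C.2.** *There is $\mathcal U^0\subset\mathcal U$ with $\log|\mathcal U^0|\le Ck\ell$ such that every $u\in\mathcal U$ admits a random $\tilde u\in\mathcal U^0$ with*
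$$\|\tilde u-u\|_\infty\le2k^{-r}+8/n,\qquad u-\mathbb E\tilde u\in(8/n)\,\mathcal U.$$

*Proof.* Write $u=\int\phi_t\,d\nu(t)$ for a signed measure $\nu$ on $S$ with $|\nu|(S)\le1$. Treat its positive and negative parts separately. Cut each into at most $2k$ consecutive blocks, each of mass at most $1/k$ and diameter at most $1/k$, splitting atoms where necessary.

For $r=1$, move the mass of each block to one point sampled from it. For $r=2$, replace each block by a random measure with at most two atoms and the same mass and mean, whose expectation is the block. This is possible because the extreme points among measures with given mass and mean have at most two atoms.

The replacement is unbiased. At a point $y$, a block's contribution can change only if $y$ lies strictly above its smallest support point and no higher than its largest. At most one block of each sign has this property, and it contributes a change of at most $k^{-r}$.

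At most $8k$ atoms remain. Round their weights toward zero to multiples of $n^{-2}$, which changes the weights by at most $8/n$ in total. Counting locations and weights bounds $|\mathcal U^0|$. ∎

**Lemma C.3.** *Given $M$ policies in $\Pi_{\rm all}$ and $\rho\in\mathcal L_1$, a fresh batch of rounded rewards suffices to select one whose expected shortfall from the best is at most $C\sqrt{\log(nM)/(m\beta_0)}$.*

*Proof.* Assume that the bound is below one. Estimate each CDF at each point of $S$ by importance sampling. The summands and their second moments are at most $1/\beta_0$. Bernstein's inequality and a union bound give the stated order of error simultaneously, with probability at least $1-1/n$. Replace each estimate by a nearest CDF on $S$, which at most doubles the error, and select the policy with the largest estimated $\rho$. ∎
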